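# Nonstationary value iteration with risk-sensitive average criterion on finite, denumerable, and Borel state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonstationary value iteration algorithm for Markov decision processes with compact action sets and the risk-averse average cost criterion. Each step of the algorithm uses a new approximation to the cost function and the transition law. For finite state spaces and continuous data, the iterates converge along all uniformly convergent approximations if and only if the optimality equation has a unique normalized solution. For Borel state spaces and possibly unbounded costs, we assume that the equation has a solution satisfying drift and overlap conditions. The errors in the average cost, the relative value function, and the performance of the computed policy are then eventually bounded by a geometric term plus a geometrically weighted sum of the weighted-norm data errors. For irreducible denumerable models with near-monotone costs, convergence along all statewise convergent approximations with suitably controlled tails is equivalent to a drift condition on one distinguished optimal policy.

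*Keywords:* Nonstationary value iteration; Schweitzer's transformation; twisted kernel; weighted span seminorm; near-monotone cost

2020 Mathematics Subject Classification: Primary 90C40; 93E20

## 1. Introduction

This paper is about Markov decision processes (MDPs) whose cost function and transition law are known only through convergent approximations. The controller has constant risk sensitivity $\lambda>0$ and minimizes the long-run average cost. Cavazos-Cadena and Montes-de-Oca (2005, Theorem 3.1) considered finite models that are irreducible under every stationary policy. Extending the risk-neutral work of Federgruen and Schweitzer (1981), they proved that nonstationary value iteration approximates the solution of the $\lambda$-sensitive optimality equation ($\lambda$-OE) and yields asymptotically optimal policies. They gave no rate, and asked for extensions to the Borel models of Di Masi and Stettner (1999), (2000) and the denumerable models of Borkar and Meyn (2002).

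More is known when the data are exact. For finite models, solvability of the $\lambda$-OE suffices for convergence (Cavazos-Cadena and Montes-de-Oca (2003); see also Lins (2022)), and Anugu *et al.* (2026) obtained geometric rates for Jacobi-type variants under irreducibility. Borkar and Meyn (2002) proved convergence on denumerable spaces under conditions on the initialization. Arapostathis and Borkar (2019) treated compact state spaces with positive continuous transition densities. For time-dependent data, Stettner (2025) solved nonhomogeneous Bellman equations under uniform mixing conditions, and Bansaye *et al.* (2020) studied asymptotically homogeneous linear semigroups under Doeblin conditions.

Our objective is to answer the question above and to find the exact scope of the finite state theorem.

- Theorem 3.1 replaces irreducibility, for finite models, by uniqueness of the solution to the $\lambda$-OE, and shows that this condition is necessary.
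- Theorem 3.2 gives an error bound on Borel spaces, assuming a solution to the $\lambda$-OE together with drift and overlap conditions. It covers the models of Di Masi and Stettner and the stable models of Biswas and Pradhan (2022). For the latter, we know of no earlier geometric rate even with exact data.
- Theorem 3.3 gives a necessary and sufficient condition for irreducible denumerable models with near-monotone costs, for approximations whose tails are controlled as in Definition 2.2(iii). Example 3.1 shows that the unconditional extension to these models is false.

The arguments rely on (a) comparison with twisted kernels, as in Balaji and Meyn (2000), Borkar and Meyn (2002), and Arapostathis and Borkar (2019); (b) the weighted seminorm of Hairer and Mattingly (2011), used for nonlinear operators by Shen *et al.* (2013) and Zhao and Zhao (2026), and for nonconservative linear semigroups by Bansaye *et al.* (2022); and (c) ideas from the theory of inexact nonexpansive iterations (Pustylnik *et al.* (2008)) and from Poincaré–Perron theory (Pituk (2002)). The main additional difficulty is that the data errors need not be summable, so the iterates need not stay comparable with the solution.

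Section 2 presents the model, and Section 3 contains the algorithm and the results. Section 4 collects the technical tools, and the three theorems are proved in Sections 5–7.

Throughout, $1_y$ is the indicator of a state $y$, and $\|\mu\wedge\nu\|$ is the total mass of the largest measure below both $\mu$ and $\nu$. The letters $K$ and $c$ denote positive constants that may change from line to line.

## 2. Decision model

Let $M=\langle S,A,C,P\rangle$ be an MDP with Borel state space $S$, nonempty compact metric action sets $A(x)\subset A$, Borel cost function $C$, and transition law $p(\cdot\mid x,a)$. For countable $S$ we also write $p_{x,y}(a)$. The class of all policies is $\mathcal P$, and the class of stationary policies is $\mathbb F$. A reference state $z$ is fixed.

**Definition 2.1.** (*Performance index.*) For $\pi\in\mathcal P$ and $x\in S$,
$$J(\pi,x):=\limsup_{n\to\infty}\frac1{\lambda n}\log \mathrm E_x^\pi\Big[\exp\Big(\lambda\sum_{t<n}C(X_t,A_t)\Big)\Big],\qquad J^*(x):=\inf_{\pi}J(\pi,x).$$
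A policy attaining $J^*$ at every state is $\lambda$-optimal.

Let $B(\cdot\mid x,a):=e^{\lambda C(x,a)}p(\cdot\mid x,a)$. For $v\ge0$ and $f\in\mathbb F$, put
$$Bv(x,a):=\int v\,dB(\cdot\mid x,a),\qquad B_fv(x):=Bv(x,f(x)),\qquad Fv(x):=\inf_{a\in A(x)}Bv(x,a).$$
The operator $F$ is monotone, positively homogeneous, and superadditive. The $\lambda$-OE is
$$e^{\lambda g}u=Fu,\qquad u=e^{\lambda h},\qquad h(z)=0.\tag{2.1}$$
The following standard facts are obtained by iterating the inequalities involved.

**Lemma 2.1.** *Let $\varphi$ be a finite Borel function with $\inf\varphi>0$.*

(i) *If $B_f\varphi\le e^{\lambda\gamma}\varphi$, then $J(f,\cdot)\le\gamma$.*

(ii) *If $\varphi$ is bounded and $F\varphi\ge e^{\lambda\gamma}\varphi$, then $J^*\ge\gamma$.*

The next three assumptions are alternatives.

**Assumption 2.1.** (*Finite models.*) The set $S$ is finite, and $C(x,\cdot)$ and $p_{x,y}(\cdot)$ are continuous.

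**Assumption 2.2.** (*Borel models.*) Equation (2.1) has a Borel solution $(g,h)$, and $B_{f^*}u=Fu$ for some $f^*\in\mathbb F$. There is a finite Borel function $w\ge\max\{1,u\}$ with the following properties.

(i) For some $\theta\in(0,1)$ and $b>0$, we have $Bw(x,a)\le\theta e^{\lambda g}w(x)+bu(x)$ for all $(x,a)$.

(ii) Set $S_r:=\{w\le ru\}$ and
$$R^\pi_{x,N}(E):=\sum_{t=0}^N \mathrm E_x^\pi\Big[e^{\lambda\sum_{i<t}(C(X_i,A_i)-g)}\,\frac{u(X_t)}{u(x)};\ X_t\in E\Big].$$
For each $r$ there exist $N\ge1$ and $\delta>0$ such that $\|R^{f^*}_{x,N}\wedge R^\pi_{y,N}\|\ge\delta$ for all $x,y\in S_r$ and $\pi\in\mathcal P$.

**Assumption 2.3.** (*Near-monotone models.*) The set $S$ is denumerable, $C(x,\cdot)$ and $p_{x,y}(\cdot)$ are continuous, and every stationary policy induces an irreducible chain. The number $g:=\inf_{f\in\mathbb F}J(f,z)$ is finite. There exist $\eta>0$ and a finite set $Y\ni z$ such that $C(x,a)\ge g+\eta$ for $x\notin Y$.

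**Lemma 2.2.** *Under Assumption 2.3, $J^*\equiv g$, and the class*
$$\mathcal S:=\{\varphi\colon S\to(0,\infty):\ \inf\varphi>0,\ \varphi(z)=1,\ F\varphi\le e^{\lambda g}\varphi\}$$
*has a smallest element $u=e^{\lambda h}$, which attains its infimum on $Y$. There exists $f^*\in\mathbb F$ with $B_{f^*}u=Fu$, and every such policy is $\lambda$-optimal.*

This is a version of the existence theorem of Borkar and Meyn (2002), and a proof is included in Section 4. Under Assumption 2.3, we fix $u$ and one such $f^*$.

### 2.1. The problem

At step $n$ the controller has data $(C_n,P_n)$, where $P_n$ is a transition law. They define $B_n$, $B_{n,f}$, and $F_n$ as above. The problem is to recover $g$, $h$, and good policies from these data.

**Definition 2.2.** The sequence $\{(C_n,P_n)\}$ is an *admissible approximation* in the following circumstances.

(i) Under Assumption 2.1: for all $x,y$, the functions $C_n(x,\cdot)$ and $p^n_{x,y}(\cdot)$ are continuous and converge uniformly to $C(x,\cdot)$ and $p_{x,y}(\cdot)$.

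(ii) Under Assumption 2.2: the numbers
$$\varepsilon_n:=\sup_{x,a}\frac1{w(x)}\int w\,d|B_n-B|(\cdot\mid x,a)$$
are finite and tend to $0$.

(iii) Under Assumption 2.3: the property in (i) holds and, after enlarging $Y$ and reducing $\eta$ if necessary, $C_n(x,a)\ge g+\eta$ for $x\notin Y$. Moreover, for some numbers $\gamma_n\to0$,
$$C_n(x,f^*(x))\le C(x,f^*(x))+\gamma_n,\qquad p^n_{x,y}(f^*(x))\le(1+\gamma_n)\,p_{x,y}(f^*(x)),\qquad x\in S,\ y\notin Y.$$

Part (iii) includes the usual truncation, in which transitions to states outside a finite set $E_n\uparrow S$ are redirected to $z$. The algorithm does not need to know $f^*$.

## 3. Transformed model and main results

Fix $\alpha\in(0,1)$. The extension of Schweitzer's transformation in Cavazos-Cadena and Montes-de-Oca (2003) replaces $B_f$ and $F$ by
$$G_f:=\alpha I+(1-\alpha)B_f,\qquad G:=\alpha I+(1-\alpha)F.$$
Define $G_{n,f}$ and $G_n$ likewise. In exponential form, the algorithm of Cavazos-Cadena and Montes-de-Oca (2005) reads as follows.

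**Definition 3.1.** Given a seed $W\colon S\to\mathbb R$, let $U_{-1}:=e^{\lambda W}$ and
$$U_n:=G_nU_{n-1}=G_{n,\psi_n}U_{n-1},$$
where $\psi_n\in\mathbb F$ attains the infimum. Set
$$H_n:=\frac1\lambda\log\frac{U_n}{U_n(z)},\qquad e^{\lambda g_n}:=\frac{U_n(z)/U_{n-1}(z)-\alpha}{1-\alpha}=F_n(e^{\lambda H_{n-1}})(z).$$

For countable $S$, the minimizers exist by lower semicontinuity. In the Borel case we assume that Borel minimizers $\psi_n$ exist, as they do under the usual continuity conditions (Hernández-Lerma (1989)).

**Theorem 3.1.** *Under Assumption 2.1, and for any fixed seed, the following are equivalent.*

(a) *Equation (2.1) has exactly one solution.*

(b) *The sequence $\{H_n\}$ converges in $\mathbb R^S$ for every admissible approximation.*

*In this case, $(g_n,H_n)\to(g,h)$ and $J(\psi_n,\cdot)\to g=J^*(\cdot)$ for every admissible approximation.*

**Theorem 3.2.** *Under Assumption 2.2, $J^*\equiv g$. Moreover, there exist $K<\infty$ and $\sigma\in(0,1)$, independent of the seed and the approximation, with the following property. For every admissible approximation and every Borel seed with $e^{\lambda W}/w$ bounded, there is an $n_0$ such that, for $n>n_0$,*
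$$|e^{\lambda g_n}-e^{\lambda g}|+\sup_x\frac{|e^{\lambda H_n(x)}-e^{\lambda h(x)}|}{w(x)}+\sup_x\,[J(\psi_n,x)-g]\le Ke_n,$$
*where*
$$e_n:=\sigma^{n-n_0}+\sum_{k=n_0}^n\sigma^{n-k}\varepsilon_k\to0.$$

The linear dependence on the data errors is optimal: if $W=h$, $P_n=P$, and $C_n=C+\gamma_n$, then $g_n=g+\gamma_n$.

**Remark 3.1.** Assumption 2.2 holds in the following cases.

(i) Suppose that $C$ is bounded and that (2.1) has a bounded solution with a Borel minimizer. Take $w$ constant. The drift inequality is then automatic, and $R^\pi_{x,N}$ is comparable with $\sum_{t\le N}\mathrm P_x^\pi[X_t\in\cdot]$. Thus, the overlap condition holds if
$$\sup|p(E\mid x,a)-p(E\mid y,a')|<1,$$
the supremum being over all states, actions, and Borel sets. This is the mixing condition of Di Masi and Stettner (1999), (2000), who obtain bounded solutions under their further hypotheses. The overlap condition also holds if $S$ is finite and $f^*$ alone is irreducible, since $R^\pi_{y,N}(\{y\})\ge1$. In both cases, $\varepsilon_n\to0$ if $C_n\to C$ uniformly and $P_n\to P$ uniformly in total variation.

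(ii) Let $S$ be denumerable, let $(g,h,f^*)$ solve (2.1) with $f^*$ irreducible, and let $w\ge\max\{1,u\}$. Suppose that $Bw\le\theta e^{\lambda g}w$ outside a finite set $Y$ and that $Bw$ is bounded on $Y$. This is the situation under Assumptions 2.1 and 2.2 of Biswas and Pradhan (2022); see their Theorem 2.1 and Lemma 2.5. The drift inequality is clear. Iterating $Bu\ge e^{\lambda g}u$ until $Y$ is hit or $N$ steps have elapsed gives $R^\pi_{y,N}(Y)\ge1-\theta^Nr$ on $S_r$. By irreducibility, for large $N$ the measures $R^{f^*}_{x,N}$, $x\in S_r$, give uniformly positive mass to each point of $Y$. The overlap condition follows.

For near-monotone models, the decisive property involves only $f^*$.

**Condition (D).** There exist $w\colon S\to[1,\infty)$ and $\theta\in(0,1)$ such that $B_{f^*}w$ is finite everywhere and $B_{f^*}w\le\theta e^{\lambda g}w$ outside a finite set.

**Theorem 3.3.** *Suppose that Assumption 2.3 holds and that the seed is bounded.*

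(i) *If (D) holds, then $(g,h)$ solves (2.1). For every admissible approximation, $g_n\to g$, $H_n\to h$ pointwise, and every pointwise limit point of $\{\psi_n\}$ is $\lambda$-optimal.*

(ii) *If (D) fails, then $\limsup_n g_n=\infty$ for some admissible approximation.*

We do not claim that $J(\psi_n,\cdot)\to g$ here. An admissible approximation may make all actions indistinguishable at remote states, and then $\psi_n$ is arbitrary there.

**Remark 3.2.** Condition (D) holds if $C(x,f^*(x))\to\infty$ and $f^*$ has finite average cost for some sensitivity $\lambda'>\lambda$. Indeed, let $B'$ be the kernel corresponding to $\lambda'$. For large $s$, the function $w:=\sum_{k\ge0}s^{-k}(B'_{f^*})^k1$ is finite, and
$$B_{f^*}w(x)\le se^{-(\lambda'-\lambda)C(x,f^*(x))}w(x).$$

**Example 3.1.** Take one action, $S=\{0,1,\dots\}$, $z=0$, and $\lambda=1$. For $x\ge1$, let $C(x)=x$ and $p_{x,x-1}=1$. Let
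$$p_{0,x}=c\,(x+1)^{-2}e^{-x(x+1)/2},\qquad x\ge 0,$$
where $c$ is the normalizing constant, and let $e^{-C(0)}=c\sum_{x\ge0}(x+1)^{-2}$.

The function $u(x)=e^{x(x+1)/2}$ satisfies $Bu=u$, so $g\le0$. The loop at $0$ of length $x+1$ has $B$-weight proportional to $(x+1)^{-2}$, so $g=0$. Thus, Assumption 2.3 holds and the $\lambda$-OE is solvable. However, a function $w$ as in (D) would satisfy $w(x)\ge c'\theta^{-x}u(x)$ for some $c'>0$, giving $Bw(0)=\infty$. Hence (D) fails.

With $E_j=\{0,\dots,j\}$, the approximation constructed in Section 7 converges uniformly in cost and in total variation. So the theorem of Cavazos-Cadena and Montes-de-Oca (2005) does not extend verbatim to the Borkar–Meyn setting.

## 4. Technical preliminaries

Whenever $g$ is available, we suppose that $g=0$. To justify this, subtract $g$ from all cost functions and replace $\alpha$ by $\alpha/\tilde\rho$, where $\tilde\rho:=\alpha+(1-\alpha)e^{\lambda g}$. Then $U_n$ is divided by $\tilde\rho^{\,n+1}$, $g_n$ is shifted by $-g$, and $H_n$ and $\psi_n$ are unchanged. The numbers $b$ and $\varepsilon_n$ change by a constant factor.

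The first lemma concerns Assumption 2.2. Put $L:=w/u\ge1$, $Q_fv:=G_f(uv)/u$, and $\tilde\theta:=\alpha+(1-\alpha)\theta$. Then
$$Q_f1\ge1,\qquad Q_{f^*}1=1,\qquad Q_fL\le\tilde\theta L+b.\tag{4.1}$$
Expand the product $Q_{f_1}\cdots Q_{f_N}$ and keep the terms in which all factors $\alpha I$ come last. This gives
$$Q_{f_1}\cdots Q_{f_N}(y,\cdot)\ge c_NR^\pi_{y,N},\qquad c_N:=\min\{\alpha,1-\alpha\}^N,\tag{4.2}$$
where $\pi$ begins with $f_1,\dots,f_N$.

Given $\beta>0$, define
$$\omega:=1+\beta L,\qquad \|v\|:=\sup_x\frac{|v(x)|}{\omega(x)},\qquad [v]:=\sup_{x,y}\frac{v(x)-v(y)}{\omega(x)+\omega(y)}\le\|v\|.$$
For $v\ge0$ with $\|v\|<\infty$, the number $c(v):=\inf_x\{v(x)+[v]\omega(x)\}$ satisfies
$$c(v)\ge0,\qquad|v-c(v)|\le[v]\,\omega.\tag{4.3}$$

**Lemma 4.1.** *Under Assumption 2.2, there exist $N\ge1$, $\beta>0$, and $\kappa\in(0,1)$ such that*
$$Q_{f^*}^Nv(x)-Q_{f_1}\cdots Q_{f_N}v(y)\le\kappa[v](\omega(x)+\omega(y))$$
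*for all $x,y\in S$, all $f_1,\dots,f_N\in\mathbb F$, and all Borel $v\ge0$ with $\|v\|<\infty$.*

*Proof.* Let $r:=\max\{L(z),4b/(1-\tilde\theta)^2\}$, and take $N$ and $\delta$ from Assumption 2.2(ii). Set
$$r':=(1+b)^Nr,\qquad\delta':=c_N\delta/r',\qquad\beta:=\delta'/(2r').$$
Write $\mu:=Q^N_{f^*}(x,\cdot)$, $\nu:=Q_{f_1}\cdots Q_{f_N}(y,\cdot)$, and $\ell:=L(x)+L(y)$. The measure $\mu$ is a probability. For any probability $\bar\nu\le\nu$, positivity of $v$ and (4.3) give
$$\mu(v)-\nu(v)\le\mu(v)-\bar\nu(v)\le[v]\big(2-2\|\mu\wedge\bar\nu\|+\beta\mu(L)+\beta\bar\nu(L)\big).\tag{4.4}$$

Suppose first that $\ell\ge r$. The Markov kernels $Q_{f_i}(x,\cdot)/Q_{f_i}1(x)$ lie below $Q_{f_i}$ and satisfy the last inequality in (4.1). Let $\bar\nu$ be their product, started at $y$. With $\theta':=(1+\tilde\theta)/2$,
$$\mu(L)+\bar\nu(L)\le\tilde\theta\ell+\frac{2b}{1-\tilde\theta}\le\theta'\ell.$$
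The parenthesis in (4.4) is therefore at most $\frac{2+\beta\theta'r}{2+\beta r}(2+\beta\ell)$.

If $\ell<r$, then $x,y\in S_r$, and (4.1) gives $\mu(L)\le r'$ and $1\le\nu(S)\le\nu(L)\le r'$. Take $\bar\nu:=\nu/\nu(S)$. By (4.2), $\|\mu\wedge\bar\nu\|\ge\delta'$, so the parenthesis is at most
$$2-\delta'\le(1-\delta'/2)(2+\beta\ell).$$
Since $2+\beta\ell=\omega(x)+\omega(y)$, the lemma follows. ∎

In the rest of this section, Assumption 2.3 is in force. Of the approximations we use only the convergence in Definition 2.2(i) and the inequality $C_n\ge0$ outside $Y$; exact data are a special case. If $\varphi_n\ge0$ and $a_n\to a$, Fatou's lemma gives the first inequality below, and compactness of $A(x)$ then gives the second:
$$\liminf_nB_n\varphi_n(x,a_n)\ge B(\liminf_n\varphi_n)(x,a),\qquad\liminf_nF_n\varphi_n\ge F(\liminf_n\varphi_n).\tag{4.5}$$

**Lemma 4.2.** *For each finite $E\subset S$ there exist $N$ and $c>0$ such that, for $x,y\in E$ and all large $n$,*
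$$G^N1_y(x)\ge c,\qquad G_{n+N}\cdots G_{n+1}1_y(x)\ge c.$$

*Proof.* Since $\alpha>0$, the sets $D_k:=\{G^k1_y>0\}$ increase to a set $D\ni y$. For $x\notin D$, the sets $\{a:p(D_k\mid x,a)=0\}$ are nonempty, compact, and decreasing. Hence some action satisfies $p(D\mid x,a)=0$. Thus $S\setminus D$ is closed under a stationary policy, and irreducibility forces $D=S$. This gives the first inequality. The second follows from (4.5), after reducing $c$. ∎

**Lemma 4.3.** *For each $s\in(0,1)$ there is a bounded $\varphi\ge1$ such that $F\varphi\ge s\varphi$ and, for all large $n$, $F_n\varphi\ge s\varphi$.*

*Proof.* Choose $s'\in(s,1)$ and finite sets $E_j\uparrow S$ containing $Y$. Define
$$\varphi_0:=1,\qquad\varphi_{j+1}:=\max\{1,\ 1_{E_{j+1}}F\varphi_j/s'\}.$$
These bounded functions increase to a limit $\varphi_\infty$, and $F\varphi_\infty\le s'\varphi_\infty$ by (4.5). Let $f$ attain the minimum in $F\varphi_\infty$. If $\varphi_\infty$ were finite at one state, irreducibility under $f$ would make it finite everywhere. Lemma 2.1(i) would then give $J(f,z)<0$, which is impossible.

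Hence $\varphi_{j+1}>1$ on $Y$ for some $j\ge1$. Also, $F\varphi_j\ge1$ outside $Y$. It follows that $F\varphi_j=s'\varphi_{j+1}\ge s'\varphi_j$ on $E_j$. By (4.5), $F_n\varphi_j\ge s\varphi_j$ on this finite set for large $n$. Outside $E_j$ we have $\varphi_j=1$, whereas $F\varphi_j\ge1$ and $F_n\varphi_j\ge1$. Take $\varphi:=\varphi_j$. ∎

*Proof of Lemma 2.2.* Lemmas 4.3 and 2.1(ii) give $J^*\ge0$.

Consider a finite $\varphi$ with $\inf\varphi>0$, $\varphi(z)=1$, and $F\varphi\le e^{\lambda\gamma}\varphi$, where $0\le\gamma\le\eta/2$. Outside $Y$ we have $\varphi\ge e^{\lambda\eta/2}\inf\varphi$, so the infimum is attained on $Y$. Moreover,
$$e^{\lambda\gamma N}\varphi(x)\ge G^N1_y(x)\,\varphi(y).$$
By Lemma 4.2, all such functions have a common positive lower bound and are bounded above at each state.

For $\gamma\in(0,\eta/2]$, choose $f$ with $J(f,z)<\gamma$. The series $\sum_{k\ge0}e^{-\lambda\gamma k}B_f^k1$ is finite at $z$, hence everywhere, and after normalization it is a function of the above type. Taking the lower limit along a sequence $\gamma\to0$ and using (4.5) shows that $\mathcal S$ is nonempty. By monotonicity of $F$, the pointwise infimum of $\mathcal S$ belongs to $\mathcal S$. Finally, a minimizer $f^*$ exists by lower semicontinuity, and Lemma 2.1(i) gives $J(f^*,\cdot)\le0$. ∎

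## 5. Proof of Theorem 3.1

Suppose that (a) holds. Put $Tv:=G(uv)/u$, $T_nv:=G_n(uv)/u$, and $v_n:=U_n/u$. For $v>0$, let $\operatorname{osc}v:=\log(\max v/\min v)$. The maps $T$ and $T_n$ are monotone and homogeneous, so they do not increase the Hilbert distance $\operatorname{osc}(v/v')$. Also, $T1=1$.

**Lemma 5.1.** *If $v>0$ is not constant, then $\operatorname{osc}T^kv<\operatorname{osc}v$ for some $k$.*

*Proof.* Otherwise, every $T^kv$ has the same maximum $\overline m$ and minimum $\underline m$ as $v$. Since $\alpha>0$, the sets on which these values are attained decrease with $k$. Replacing $v$ by an iterate, we may assume that
$$I:=\{v=\overline m\}=\{Tv=\overline m\},\qquad I':=\{v=\underline m\}=\{Tv=\underline m\}.$$
For $y\in I'$, some action satisfies $B(uv)(y,a)=\underline m\,u(y)$. Because $Bu\ge u$ and $v\ge\underline m$, this action satisfies $Bu(y,a)=u(y)$ and $p(I'\mid y,a)=1$.

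Let $m':=\max_{S\setminus I}v<\overline m$ and $v':=\max\{v,m'\}$. Then $Tv'\ge\max\{Tv,m'\}\ge v'$, so $T^kv'$ increases to a fixed point $v^*$, which equals $\overline m$ on $I$. The actions just found show, by induction, that $T^kv'=m'$ on $I'$. Thus $v^*$ is not constant, and $uv^*/v^*(z)$ is a second solution to (2.1). This is a contradiction. ∎

*Proof of Theorem 3.1.* Assume (a) and fix $r>0$. By Lemma 5.1, the increasing open sets $\{v:\operatorname{osc}T^kv<r\}$ cover the compact set $\{v:v(z)=1,\ \operatorname{osc}v\le r\}$. On this set, $\Phi_n:=T_{n+k}\cdots T_{n+1}$ converges uniformly to $T^k$. Hence there exist $k$ and $\delta>0$ such that, for large $n$,
$$\operatorname{osc}v\le r\ \Longrightarrow\ \operatorname{osc}\Phi_nv\le r-\delta.$$
If $\operatorname{osc}v=d>r$, put $v':=v^{r/d}$. Then
$$\operatorname{osc}\Phi_nv\le\operatorname{osc}\Phi_nv'+\operatorname{osc}(v/v')\le d-\delta.$$
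Therefore $\operatorname{osc}v_{n+k}\le\max\{r,\operatorname{osc}v_n\}-\delta$, and $\operatorname{osc}v_n\le r$ eventually. As $r$ is arbitrary, $H_n\to h$.

It follows that $B_ne^{\lambda H_{n-1}}\to Bu$ uniformly in $(x,a)$. Thus $g_n\to0$ and $B_{\psi_n}u\le(1+o(1))u$. Lemma 2.1 gives $J^*\equiv0$ and $J(\psi_n,\cdot)\to0$.

Conversely, assume (b). Using exact data and passing to the limit in Definition 3.1 produces a solution to (2.1). By Lemma 2.1, all solutions have the same $g$. Suppose that $u_0\ne u_1$ are two of them. For $i\in\{0,1\}$ and $\delta\in(0,1)$, define a model by
$$p^\delta_{x,y}:=(1-\delta)p_{x,y}+\frac\delta{|S|},\qquad C^{i,\delta}(x,a):=C(x,a)+\frac1\lambda\log\frac{\sum_yp_{x,y}(a)u_i(y)}{\sum_yp^\delta_{x,y}(a)u_i(y)}.$$
This model has the solution $u_i$. If $u'$ is another solution and $c:=\min(u'/u_i)$, superadditivity shows that its operator $F$ maps $u'-cu_i\ge0$ to a function with a zero. As all transitions have positive probability, $u'=cu_i$, and so $u'=u_i$.

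By the first part, iteration with this fixed model drives $e^{\lambda H_n}$ to $u_i$ from any seed. Use these models on successive, sufficiently long blocks, alternating $i$ and letting $\delta\to0$. The resulting approximation is admissible, and both $u_0$ and $u_1$ are limit points of $e^{\lambda H_n}$. This contradicts (b). ∎

## 6. Proof of Theorem 3.2

The argument has two steps. We first show that the iterates cannot decay geometrically, and then combine this fact with Lemma 4.1.

Put $v_n:=U_n/u$ and $Q_{n,f}v:=G_{n,f}(uv)/u$. In the norm $\|v\|_L:=\sup|v|/L$, which is equivalent to $\|\cdot\|$, the operator $Q_f$ has norm at most $1+b$, and $Q_{n,f}-Q_f$ has norm at most $\varepsilon_n$. In particular, $\|v_n\|_L<\infty$.

For a given $N$, set
$$\Delta_n:=\varepsilon_{n+1}+\dots+\varepsilon_{n+N},\qquad Q^{[n]}:=Q_{\psi_{n+N}}\cdots Q_{\psi_{n+1}}.$$
We have $v_k=Q_{k,\psi_k}v_{k-1}\le Q_{k,f^*}v_{k-1}$. Replacing the factors one at a time gives, for large $n$ and Borel $v$ with $0\le v\le v_n$,
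$$Q^{[n]}v-K\Delta_n\|v\|_LL\ \le\ v_{n+N}\ \le\ Q_{f^*}^Nv_n+K\Delta_n\|v_n\|_LL,\tag{6.1}$$
where $K$ depends only on $N$ and $b$.

**Lemma 6.1.** *We have $J^*\equiv0$ and $\liminf_nv_n(z)^{1/n}\ge1$.*

*Proof.* For each $\eta>0$, the drift inequality gives $B_{f^*}(u+\eta w)\le(1+\eta b)(u+\eta w)$. By Lemma 2.1(i), $J(f^*,\cdot)\le0$.

Fix $x\in S$ and $s\in(\tilde\theta,1)$. Choose $0<\eta\le(1-s)/(2b)$ so small that $\varphi:=(1-\eta L)^+$ is positive at $x$ and at $z$. Wherever $\varphi>0$, (4.1) gives
$$Q_f\varphi\ge1-\eta(\tilde\theta L+b)\ge s\varphi+\tfrac12(1-s).$$
At those states, $|Q_{n,f}\varphi-Q_f\varphi|\le\varepsilon_n/\eta$. Consequently, for all $f$ and all large $n$,
$$Q_f\varphi\ge s\varphi,\qquad Q_{n,f}\varphi\ge s\varphi\quad\text{on }S.\tag{6.2}$$

Let $r:=1/\eta$, with corresponding $N$ and $\delta$. For any Borel $\xi>0$, there is a $c>0$ such that the finite measure $R^{f^*}_{z,N}$ gives mass at most $\delta/2$ to $\{\xi<c\}$. The overlap condition then implies
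$$R^\pi_{y,N}(\xi)\ge c\delta/2,\qquad y\in S_r,\ \pi\in\mathcal P.\tag{6.3}$$

First take $\xi:=\min\{v_{-1},1\}$, so that $v_n\ge\alpha^{n+1}\xi$. By (6.1), (4.2), and (6.3), $v_{n+N}$ has a positive lower bound on $S_r$ when $n$ is large. It therefore dominates a positive multiple of $\varphi$. Now (6.2) gives $\liminf v_n(z)^{1/n}\ge s$.

Next take $\xi:=1/u$, and put $\chi:=u\varphi$, which vanishes outside $S_r$. Inequality (6.3) shows that, for some $c>0$,
$$\sum_{t\le N}\mathrm E^\pi_y\big[e^{\lambda\sum_{i<t}C(X_i,A_i)}\big]\ge c\chi(y),\qquad y\in S,\ \pi\in\mathcal P.$$
The calculation leading to (6.2) applies to each action, so $B\chi\ge s_1\chi$ with $s_1:=(s-\alpha)/(1-\alpha)$. Conditioning on the history at time $n$, we obtain
$$\sum_{t\le N}\mathrm E^\pi_x\big[e^{\lambda\sum_{i<n+t}C(X_i,A_i)}\big]\ge cs_1^n\chi(x).$$
Thus $e^{\lambda J(\pi,x)}\ge s_1$. Letting $s\uparrow1$ proves both assertions. ∎

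From now on, $N$, $\beta$, and $\kappa$ are as in Lemma 4.1, and $d_n:=[v_n]/\|v_n\|\le1$.

**Lemma 6.2.** *There exist $K$ and $\sigma\in(0,1)$, independent of the seed and the approximation, and an integer $n_0$, such that $d_n\le Ke_n$ and $v_n(z)\ge\|v_n\|/2$ for $n\ge n_0$.*

*Proof.* Apply the upper bound in (6.1) at one state and the lower bound at another. Lemma 4.1 gives
$$[v_{n+N}]\le\kappa[v_n]+K\Delta_n\|v_n\|.\tag{6.4}$$
By (4.1) and (4.3), $Q^{[n]}v_n\ge c(v_n)-K[v_n]\omega$, and the constant function $c(v_n)$ has norm at least $\|v_n\|-[v_n]$. Hence (6.1) also gives
$$\|v_{n+N}\|\ge\|v_n\|(1-Kd_n-K\Delta_n).\tag{6.5}$$

Keep this $K$ fixed. Choose $\kappa_1\in(\kappa,1)$, and then $\bar d>0$ such that
$$1-2K\bar d\ge\kappa/\kappa_1,\qquad\bar d\,(1+\omega(z))\le\tfrac12.$$
Since $\Delta_n\to0$, inequalities (6.4) and (6.5) yield the following alternatives for all large $n$:
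$$d_n\le\bar d\ \Longrightarrow\ d_{n+N}\le\kappa_1d_n+\frac{\kappa_1}{\kappa}K\Delta_n\le\bar d,$$
$$d_n>\bar d\ \Longrightarrow\ [v_{n+N}]\le\kappa_1[v_n].$$
If the second alternative held along an entire progression $n,n+N,\dots$, then $v_k(z)\le\omega(z)[v_k]/\bar d$ would decay geometrically along it. This contradicts Lemma 6.1.

The first alternative therefore holds for all $n$ from some $n_0$ onward. Iterating it gives $d_n\le Ke_n$, with $\sigma:=\kappa_1^{1/N}$ and a larger $K$. Finally, by (4.3),
$$v_n(z)\ge c(v_n)-[v_n]\omega(z)\ge\|v_n\|\big(1-d_n(1+\omega(z))\big)\ge\|v_n\|/2.\qquad∎$$

*Proof of Theorem 3.2.* For $n\ge n_0$, Lemma 6.2 gives
$$|e^{\lambda H_n}-u|=u\Big|\frac{v_n}{v_n(z)}-1\Big|\le2d_n(\omega+\omega(z))\,u\le Kd_nw.$$
This is the required bound for $H_n$, and it also shows that $e^{\lambda H_n}\le Kw$. Since $e_{n-1}\le e_n/\sigma$ and $\varepsilon_n\le e_n$, there is a constant $K_1$ such that, for $n>n_0$,
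$$|B_ne^{\lambda H_{n-1}}(x,a)-Bu(x,a)|\le K_1e_nw(x).$$
Minimizing over $a$ at $x=z$ gives the bound for $g_n$.

The same inequality gives $B_{\psi_n}u\le u+2K_1e_nw$. With $\eta:=2K_1e_n/(1-\theta)$, the drift inequality then yields
$$B_{\psi_n}(u+\eta w)\le(1+\eta b)(u+\eta w).$$
By Lemma 2.1(i), $J(\psi_n,\cdot)\le\eta b/\lambda$. ∎

## 7. Proof of Theorem 3.3

Write $f:=f^*$. Since $B_fu\le u$,
$$e^{\lambda C(x,f(x))}\le u(x)/\inf u.\tag{7.1}$$
For the next two lemmas, assume (D), fix an admissible approximation, and enlarge $Y$ to contain the exceptional set in (D). In this section, $\|\varphi\|:=\sup|\varphi|/w$.

**Lemma 7.1.** *We have $B_fu=Fu=u$ and $\|u\|<\infty$. After increasing $w$ on $Y$, there exist $K_0$, $K$, and $\vartheta\in(0,1)$ such that $G_f^jw\le K_0w$ for all $j$, and*
$$\|G_{n,f}\varphi\|\le\vartheta\|\varphi\|+K\max_Y\varphi\tag{7.2}$$
*for $\varphi\ge0$ and large $n$. Inequality (7.2) also holds for $G_f$.*

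*Proof.* If $Kw\ge u$ on $Y$, then $\min\{u,Kw\}\in\mathcal S$. By minimality, $u\le Kw$.

Suppose that $B_fu\ne u$. By irreducibility, for some $N$ the nonnegative function
$$u-B_f^Nu=\sum_{t<N}B_f^t(u-B_fu)$$
is positive on $Y$. For small $\epsilon>0$, the function $\varphi:=\sum_{t<N}B_f^tu+\epsilon w$ then satisfies $B_f\varphi\le\varphi-cw$. As $\epsilon\le\varphi\le Kw$, Lemma 2.1(i) gives $J(f,z)<0$, a contradiction. So $B_fu=Fu=u$.

Increase $w$ on $Y$ so that $B_f(w1_{S\setminus Y})\le\theta w$ at every state. By (7.1), $B_fw\le\theta w+bu$ for some $b$. Together with $G_fu=u\le Kw$, this gives $G_f^jw\le K_0w$ for all $j$.

Finally, split the integral into its parts over $Y$ and $S\setminus Y$. Definition 2.2(iii) and (7.1) give
$$B_{n,f}\varphi\le e^{\lambda\gamma_n}\Big((1+\gamma_n)\theta\|\varphi\|\,w+\frac{u}{\inf u}\max_Y\varphi\Big),$$
and (7.2) follows. ∎

The last display also shows that $\|U_n\|<\infty$ for every $n$. By Definition 2.2(iii) and dominated convergence,
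$$0\le\varphi_n\le Kw\ \text{ and }\ \varphi_n\to\varphi\ \text{ pointwise}\quad\Longrightarrow\quad G_{n,f}\varphi_n\to G_f\varphi\ \text{ pointwise}.\tag{7.3}$$

The following comparison between remote and nearby states is the central step.

**Lemma 7.2.** *There is a $K_1$ such that $U_n(x)\le K_1w(x)U_n(y)$ for all $n$, $x$, and $y$.*

*Proof.* Put $M_n:=\|U_n\|$, $m_n:=\inf U_n>0$, and $y_n:=\max_YU_n$. Increase $\vartheta$, if necessary, so that $1/\vartheta\le\alpha+(1-\alpha)e^{\lambda\eta}$. Let $N$ correspond to $Y$ in Lemma 4.2. For large $n$,

(a) $M_{n+1}\le\vartheta M_n+Ky_n$, by (7.2);

(b) $m_{n+1}\ge\min\{\min_YU_{n+1},\ m_n/\vartheta\}$, since $C_n\ge\eta$ outside $Y$;

(c) $\min_YU_{n+j}\ge c\alpha^jy_n$ for $j\ge N$, by Lemma 4.2 and $U_{i+1}\ge\alpha U_i$;

(d) $m_{n+j}\ge c\vartheta^{j/4}m_n$ for $j\ge0$, by Lemma 4.3 with $s=\vartheta^{1/4}$.

Fix $k\ge N$. By (7.3), for each $j$, $G_{n+j,f}\cdots G_{n+1,f}w\to G_f^jw\le K_0w$ pointwise as $n\to\infty$. Thus $y_{n+j}\le KM_n$ for $j\le3k$ and $n\ge n(k)$. Using (a), we get

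(e) $M_{n+j}\le KM_n$ for $j\le3k$ and $n\ge n(k)$.

The constants in (a)–(e) do not depend on $k$.

Let $Z:=\max_{0\le j<k}y_{n+j}$. From (a) and (e),
$$M_{n+3k}\le K\min\{M_n,\ \vartheta^kM_n+Z\}.$$
By (c), $\min_YU_i\ge c\alpha^{3k}Z$ for $n+2k\le i\le n+3k$. Applying (b) $k$ times and then (d) gives
$$m_{n+3k}\ge c\min\{\alpha^{3k}Z,\ \vartheta^{-k/2}m_n\}.$$
If the second term is the smaller, then $M_{n+3k}/m_{n+3k}\le K\vartheta^{k/2}M_n/m_n$. Otherwise, divide $K(\vartheta^kM_n+Z)$ by $m_{n+3k}$, using $m_{n+3k}\ge c\vartheta^{3k/4}m_n$ for the first summand. In both cases,
$$\frac{M_{n+3k}}{m_{n+3k}}\le K\vartheta^{k/4}\frac{M_n}{m_n}+K\alpha^{-3k},\qquad n\ge n(k).$$
Choosing $k$ with $K\vartheta^{k/4}\le\frac12$ shows that $\{M_n/m_n\}$ is bounded. ∎

*Proof of Theorem 3.3(i).* Equation (2.1) was obtained in Lemma 7.1. By Lemma 7.2,
$$U_{n-j}/U_n(z)\le\alpha^{-j}K_1w.$$
Every subsequence therefore has a further subsequence along which $U_{n-j}/U_n(z)\to u_j$ pointwise for each $j\ge0$. By (4.5), (7.3), and Lemma 7.2,
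$$Gu_{j+1}\le u_j\le G_fu_{j+1},\qquad u_0(z)=1,\qquad\|u_j\|\le K_1\inf u_j.$$
We will show that $u_0=u_1=u$.

Since
$$1=u_0(z)\le G_f^ju_j(z)\le K_0K_1w(z)\inf u_j,$$
the function $\varphi:=\inf_ju_j$ has a positive lower bound. Also, $G\varphi\le\varphi$, so $\varphi/\varphi(z)\in\mathcal S$. With $c_0:=\varphi(z)$, minimality of $u$ gives
$$\zeta_j:=u_j-c_0u\ge0,\qquad\inf_j\zeta_j(z)=0.$$
Superadditivity of $G$, linearity of $G_f$, and $Gu=G_fu=u$ imply
$$G\zeta_{j+1}\le\zeta_j\le G_f\zeta_{j+1}.$$

Choose indices $j_i$, repetitions allowed, with $\zeta_{j_i}(z)\to0$. By the left inequality and Lemma 4.2, $\max_Y\zeta_{j_i+t}\to0$ for each fixed $t\ge N$. Consequently,
$$\limsup_i\|\zeta_{j_i+t}\|\le K_1\lim_iu_{j_i+t}(z)=K_1c_0.$$
Now use the right inequality and apply (7.2) $k$ times. This gives $\limsup_i\|\zeta_{j_i+N}\|\le\vartheta^kK_1c_0$ for every $k$. Hence
$$\|\zeta_0\|\le K_0\|\zeta_{j_i+N}\|\to0.$$
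Thus $\zeta_0=0$ and $c_0=1$. Since $\alpha\zeta_1\le\zeta_0$, we also have $\zeta_1=0$.

It follows that $U_n/U_n(z)$ and $U_{n-1}/U_n(z)$ both converge pointwise to $u$. So $H_n\to h$ and $g_n\to0$. If $\psi_n\to\psi$ pointwise along a subsequence, (4.5) gives $G_\psi u\le u$, and $\psi$ is $\lambda$-optimal by Lemma 2.1(i). ∎

*Proof of Theorem 3.3(ii).* The idea is to let value accumulate at remote states while they are inaccessible from $z$, and then to restore access to them.

Let $y_0\in Y$ minimize $u$, and choose finite sets $E_j\uparrow S$ containing $Y$. For $j\ge2$, put
$$\delta:=1/j,\qquad s_0:=1+\delta/u(y_0),\qquad s:=s_0^2.$$
Define $s'$ and $\gamma$ by $\alpha+(1-\alpha)s'=s_0^3$ and $(1-\delta)e^{\lambda\gamma}=s'$. Consider two models.

- In $M_j'$, the next state is $z$ with probability $\delta$. Otherwise, from $x\in E_j$ it is drawn from $p(\cdot\mid x,a)$, with exits from $E_j$ redirected to $y_0$, and from $x\notin E_j$ it is drawn from $p(\cdot\mid x,f(x))$. The cost is $C(x,a)$ on $E_j$ and $C(x,f(x))+\gamma$ elsewhere.
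- In $M_j''$, the cost is $C$ and the transition law is $(1-\delta)p(\cdot\mid x,a)+\delta p(\cdot\mid x,f(x))$.

As $j\to\infty$, we have $\delta,\gamma\to0$, and $p(S\setminus E_j\mid x,\cdot)\to0$ uniformly by Dini's theorem. Therefore, any sequence consisting of successive finite blocks, the $j$th using only $M_j'$, $M_j''$, and $M$, is admissible. By (7.1), each of these models maps functions bounded by a multiple of $u$ to functions of the same kind. It suffices to construct the $j$th block, starting from such an iterate $U_{n_0}$, so that $U_k(z)/U_{k-1}(z)\ge j$ at some step of the block.

Run $M_j'$ from step $n_0+1$, and write $a_n:=U_n(z)$. The set $E_j$ is closed in this model. By (7.1) and the choice of $y_0$, the model's operator $G_f$ maps $u$ to at most $s_0u$ on $E_j$. Hence $a_n/s^n\to0$. There are thus infinitely many *record times* $n$ such that
$$a_{n-t}\ge s^{-t}a_n,\qquad0\le t\le n-n_0.$$
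The jumps to $z$ also give $U_k\ge ca_{k-1}$ on $S$ for $k>n_0$.

Define $\varphi_0:=1$ and
$$\varphi_{i+1}:=1\ \text{ on }E_j,\qquad\varphi_{i+1}:=s^{-1}\big(\alpha\varphi_i+(1-\alpha)s'B_f\varphi_i\big)\ \text{ outside }E_j.$$
Outside $E_j$ we have $U_{k+1}\ge\alpha U_k+(1-\alpha)s'B_fU_k$. For a record time $n>n_0$ and $T:=n-n_0-1$, induction on $i\le T$ therefore gives $U_{n-T+i}\ge cs^{i-T-1}a_n\varphi_i$. In particular,
$$U_n\ge(c/s)\,a_n\varphi_T.\tag{7.4}$$

Since $B_f1\ge1$ outside $E_j$, the functions $\varphi_i$ increase to a limit $\varphi\ge1$. It satisfies $s\varphi=\alpha\varphi+(1-\alpha)s'B_f\varphi$ outside $E_j$. Suppose that $B_f\varphi$ were finite on $E_j$. Then $\{\varphi<\infty\}$ would be closed under $f$, and hence equal to $S$. Condition (D) would hold with
$$w=\varphi,\qquad\theta=\frac{s_0^2-\alpha}{s_0^3-\alpha}<1,$$
contrary to the hypothesis. So $B_f\varphi(x)=\infty$ for some $x\in E_j$. By (7.4) and monotone convergence, $B_fU_n(x)/a_n\to\infty$ along the record times.

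Choose $N$ with $G^N1_x(z)>0$. Stop using $M_j'$ at a record time $n$, make one step with $M_j''$, and then make $N$ steps with $M$. The step with $M_j''$ gives $U_{n+1}(x)\ge c'B_fU_n(x)$, where $c'>0$ does not depend on $n$. Thus
$$U_{n+N+1}(z)\ge c'\,G^N1_x(z)\,B_fU_n(x).$$
For a sufficiently late record time, the right-hand side exceeds $j^{N+1}a_n$. One of the last $N+1$ ratios $U_k(z)/U_{k-1}(z)$ then exceeds $j$. This completes the block, and shows that $\limsup_ng_n=\infty$. ∎

The necessity of (D) refers to the class in Definition 2.2(iii), which bounds the tails from above only along $f^*$. We leave open the exact condition for smaller classes, such as approximations with uniformly vanishing two-sided relative errors.
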